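# Efficient Cameras for Single-Photon Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-photon emission tomography, the path of a photon must be inferred from the point at which a camera absorbs it. We determine, up to an arbitrarily small power, the least variance that any camera can attain in three dimensions. A camera is an arbitrarily fine arrangement of material with attenuation coefficient at most $M$ in a fixed shell around the subject. It may be moved or exchanged during the scan. Scatter is neglected, absorption points are recorded exactly, and the tracer density is bounded above and away from 0. For unbiased estimation of Gaussian functionals of width $\sigma$ throughout a fixed field of view, the least variance per emitted photon is $(\sigma^{-4}+\sigma^{-6}/M)\,\sigma^{o(1)}$, provided $M\ge 25\log(1/\sigma)$. Conventional cameras cannot improve on the order $\sigma^{-6}$, while $\sigma^{-4}$ is the order obtained when every path is observed. For fixed $M$ the optimal order is $\sigma^{-7}$. As $M\to\infty$, the efficiency bound for observed paths is attained exactly in the limit, for every smooth functional. The main step is an arithmetic construction of a detector of large volume that hardly shadows itself.

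**Key words.** Emission tomography, Cramér–Rao bound, Collimator design, Nikodym sets

**AMS subject classifications.** 92C55, 62G05, 62K05, 44A12

## 1. Introduction

Kuruc [8] found the least variance with which a linear functional of a tracer density can be estimated without bias when the line traveled by each photon is observed. He suggested that a generalization of his bound could serve to assess new imaging devices. For single-photon emitters, the device is the main difficulty. A collimator learns the direction of a photon by discarding nearly all photons with other directions, and the resulting trade-off between resolution and sensitivity governs the design of gamma cameras.

In this paper, we minimize the variance over the camera as well as the estimator. We find that the usual trade-off is a property of the usual designs. The true limit is set by the attenuation coefficient $M$ of the available material. Once $M$ exceeds a logarithmic threshold, the best camera improves on the conventional order of variance by essentially a factor of $M$, until it reaches the order of Kuruc's bound.

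### 1.1. Mathematical Model

Let $D$ be the unit ball in $\mathbb R^3$. Let $\mathcal P$ be the set of probability densities on $D$ that are bounded above and away from 0. A photon is emitted at a point with density $f\in\mathcal P$, in a uniformly distributed direction $\omega$.

We write $d\omega$ for normalized measure on the sphere. An oriented line $l$ is given by $\omega$ and an offset $p\in\omega^\perp$. With respect to $dl=dp\,d\omega$, the line of the photon has density $Rf(l)$, the integral of $f$ over $l$. The backprojection $R^*\psi(x)$ is the mean of $\psi$ over the lines through $x$.

DEFINITION 1.1. Let $M\ge1$. A *camera* is a measurable function $a:\mathbb R^3\to[0,M]$ that vanishes outside $\Omega=\{2\le|y|\le10\}$, together with a measurable set $E\subset\Omega$, its *detector*. A photon is absorbed at rate $a$ per unit length. The absorption point is recorded if it lies in $E$. Otherwise the outcome is "no count".

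A *scan* is a measurable family of cameras indexed by a probability space. For each emission, an index is drawn independently and recorded.

A photon emitted at $x$ is thus absorbed at $y$ with density $a(y)k(x,y)$, where
$$k(x,y)=\frac{\exp(-\int_{[x,y]}a)}{4\pi|x-y|^2}.\tag{1.1}$$

REMARK 1.2. The model includes parallel-hole, pinhole and coded-aperture systems, moving gantries, and detectors that collimate one another. Since the subject has radius 1, $M$ is its radius measured in mean free paths of the camera material.

### 1.2. Statistical Framework

For smooth $\phi$, let $\Phi(f)=\int\phi f$. For a scan $\mathcal S$, let $V(\mathcal S,f,\phi)$ be the infimum of $n\operatorname{Var}_f\hat\Phi$. The infimum is over all $n$ and all estimators $\hat\Phi$, based on $n$ emissions, that are unbiased on $\mathcal P$. Let $V_{\mathbb L}(f,\phi)$ be the same quantity when the lines are observed. This is the three-dimensional form of the bound in [8].

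As in [8], resolution is measured with the Gaussian apertures
$$\phi_{x_0,\sigma}(x)=(2\pi\sigma^2)^{-3/2}e^{-|x-x_0|^2/2\sigma^2},\qquad 0<\sigma\le1/4 .$$
One scan must serve the whole field of view, so we define
$$\mathcal V(\sigma,M)=\inf_{\mathcal S}\ \sup_{|x_0|\le1/2}V(\mathcal S,f,\phi_{x_0,\sigma}).$$
The letters $c$ and $C$ denote positive constants. They may depend on $f$ and on $\epsilon$, but not on $\sigma$ or $M$.

### 1.3. Main Results

THEOREM 1.3. *Let $f\in\mathcal P$. For all $M\ge1$,*
$$\mathcal V(\sigma,M)\ge c\,(\sigma^{-4}+\sigma^{-6}/M).$$
*For each $\epsilon>0$ there is $\sigma_0>0$ such that, if $\sigma\le\sigma_0$ and $M\ge25\log(1/\sigma)$, then*
$$\mathcal V(\sigma,M)\le C\min(M,\sigma^{-2})^{\epsilon}\,(\sigma^{-4}+\sigma^{-6}/M).$$

The logarithmic threshold cannot be lowered by more than a constant factor, because below it photons penetrate the collimator.

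THEOREM 1.4. *Let $f\in\mathcal P$. For all $M\ge1$,*
$$c\,e^{-12M}\sigma^{-7}\le\mathcal V(\sigma,M)\le C\sigma^{-7}.$$

For very dense materials, even the constant in Kuruc's bound is recovered.

THEOREM 1.5. *Every scan satisfies $V(\mathcal S,f,\phi)\ge V_{\mathbb L}(f,\phi)$. There are scans $\mathcal S_M$, with attenuation at most $M$, such that $V(\mathcal S_M,f,\phi)\to V_{\mathbb L}(f,\phi)$ as $M\to\infty$, for every $f\in\mathcal P$ and every smooth $\phi$.*

The scans and estimators behind the upper bounds in Theorems 1.3 and 1.4 do not depend on $f$.

### 1.4. Relation to Previous Work

Statistical limits have been studied for particular families of apertures. See [2] for zone plates, [6] for pinholes, and [1] for bounds, sharp up to constants, over thin coded masks. Ma et al. [9] proposed using layers of detectors as collimators and reported gains for specific designs. We know of no published result that identifies the best performance over all three-dimensional arrangements of an absorbing material.

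Our construction is related to Nikodym sets, in which each point is accessible along a line that misses the rest of the set. Cohen, Pohoata and Zakharov [4] showed that among $n$ incident point–line pairs in the unit square, some point is within $n^{-2/3+o(1)}$ of another pair's line. Pohoata [10], building on [7], proved this sharp.

From [10] we take the use of trace-zero integers in a totally real field, and of the field norm to obtain separation. We also use digit expansions in the manner of Ruzsa [11] and the pigeonhole argument of Behrend [3]. The idea of identifying a number in successive stages was suggested by higher-dimensional constructions of Nikodym sets over finite fields; see [7].

The separation in [10] is not enough for a camera, which needs a whole cone of free lines at every point of a set of large volume. Proposition 5.1 supplies the stronger separation by staggering the digits of the slope against those of the position. The construction in §7 is a variant of the Venetian blinds used by Falconer [5].

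### 1.5. Outline of Paper

The lower bounds are proved in §2. In §3, we construct unbiased estimators for a camera that is moved at random. Theorem 1.4 is completed in §4. The detector for Theorem 1.3 is constructed in §5 and built into a camera in §6. Theorem 1.5 is proved in §7, and §8 contains concluding remarks.

## 2. Lower Bounds

Fix a smooth function $h$, supported in the unit ball, with $\int h=0$ and $\kappa\equiv\int h\phi_{0,1}\ne0$. For $|x_0|\le1/2$, put $h_{x_0}(x)=h((x-x_0)/\sigma)$. Then $\int h_{x_0}\phi_{x_0,\sigma}=\kappa$, and $f+th_{x_0}\in\mathcal P$ for small $|t|$.

Let $p(o|x)$ be the density of the outcome $o$, including the camera index, given emission at $x$. The Cramér–Rao inequality gives
$$V(\mathcal S,f,\phi_{x_0,\sigma})\ge\frac{\kappa^2}{I(x_0)},\qquad I(x_0)=\int\frac{\big(\int h_{x_0}(x)p(o|x)\,dx\big)^2}{\int f(x)p(o|x)\,dx}\,do.\tag{2.1}$$
The scores are bounded, so no further regularity is needed.

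PROPOSITION 2.1. *For every scan, $V(\mathcal S,f,\phi)\ge V_{\mathbb L}(f,\phi)$. Moreover, $V_{\mathbb L}(f,\phi_{x_0,\sigma})\ge c\sigma^{-4}$ for $|x_0|\le 1/2$.*

*Proof.* Since $a$ vanishes on $D$, the outcome depends on the emission point only through the oriented line. Conditioning an estimator on the lines preserves unbiasedness and does not increase variance.

For observed lines, $I(x_0)=\int(Rh_{x_0})^2/Rf\,dl$. The function $Rh_{x_0}$ is $O(\sigma)$ and is supported on a set of measure $O(\sigma^2)$, on which $Rf\ge c$. Hence $I(x_0)\le C\sigma^4$. □

PROPOSITION 2.2. *Let $A$ be the mean of $\int_Ea$ over the cameras of a scan. Then*
$$\sup_{|x_0|\le1/2}V(\mathcal S,f,\phi_{x_0,\sigma})\ge c\,\sigma^{-6}/(1+A).$$

*Proof.* By Young's inequality, the integral over $x_0$ of the numerator in (2.1) is at most
$$C\sigma^6\int_Dp(o|x)^2\,dx\le C\sigma^6\sup_{x\in D}p(o|x)\int_Dp(o|x)\,dx .$$
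The denominator is at least $c\int_Dp(o|x)\,dx$. Since $k\le1$ on $D\times\Omega$, we have $\int\sup_xp(o|x)\,do\le1+A$. Thus $\int I(x_0)\,dx_0\le C\sigma^6(1+A)$. □

Since $A\le CM$, these two propositions prove the lower bound in Theorem 1.3.

REMARK 2.3. A conventional detector has bounded area and is a bounded number of mean free paths thick, so $A=O(1)$. No collimator or coded aperture placed before it can improve on the order $\sigma^{-6}$.

The next proposition rests on the familiar half-derivative smoothing of the X-ray transform.

PROPOSITION 2.4. *$\mathcal V(\sigma,M)\ge c\,e^{-12M}\sigma^{-7}$.*

*Proof.* It suffices to prove $\int I(x_0)\,dx_0\le Ce^{12M}\sigma^7$ for a single camera. We may take $E=\Omega$, since this only adds information.

Put $J(y,\eta)=\int_0^1a(y-t\eta)\,dt$. Its Fourier transform in $y$ is $\hat a(\xi)\mu(\xi\cdot\eta)$, where $\mu(s)=\int_0^1e^{-2\pi its}dt$. Both $\mu$ and $\mu'$ are square integrable. For $|e|\le\sigma$, it follows that
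$$\int_{|\eta|\le11}|\mu(\xi\cdot(\eta-e))-\mu(\xi\cdot\eta)|^2\,d\eta\le C|\xi|^{-1}\min(1,|\xi|^2\sigma^2)\le C\sigma .$$
By Plancherel's theorem,
$$\int_{|\eta|\le11}\int|J(y,\eta-e)-J(y,\eta)|^2\,dy\,d\eta\le CM^2\sigma.$$
The exponent in (1.1) is $-|\eta|J(y,\eta)$ with $\eta=y-x$, and $1\le|\eta|\le11$. Hence
$$\int_\Omega\int_{|x_0|\le1/2}|k(x_0+e,y)-k(x_0,y)|^2\,dx_0\,dy\le CM^2\sigma.\tag{2.2}$$

Because $\int h=0$, the numerator in (2.1) is at most
$$C\sigma^3\int_{|e|\le\sigma}|p(o|x_0+e)-p(o|x_0)|^2\,de.$$
For an absorption at $y$, we have $p=a(y)k(x,y)$, and the denominator is at least $ce^{-11M}a(y)$. For "no count", we have $p=1-\int a(y)k(x,y)\,dy\ge e^{-11M}$. Applying (2.2), together with the Cauchy–Schwarz inequality in the second case, gives $\int I(x_0)\,dx_0\le CM^4e^{11M}\sigma^7$. □

## 3. Construction of Unbiased Estimators

DEFINITION 3.1. A *head* is an attenuation function $a\le M$ supported in the unit ball, together with a detector $E$. The *view* from $y\in E$ is
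$$\tau_y(\omega)=\exp\Big(-\int_0^\infty a(y-t\omega)\,dt\Big).$$
Let $\Pi_m$ be the projection of $L^2(d\omega)$ onto the spherical harmonics of degree $m$. For a randomly chosen head, we define
$$S(m)=\mathbb E\int_Ea(y)\,\frac{\|\Pi_m\tau_y\|^2}{(2m+1)\int\tau_y\,d\omega}\,dy.$$
The associated scan applies a uniformly distributed rotation $g$ to the head, followed by a translation $b$ uniformly distributed on $\{3\le|b|\le7\}$.

Note that $S$ is linear in the law of the head.

Fix a smooth function $\beta$, supported in $[4,5]$, with integral 1. Fix also a smooth cutoff $\chi$ on lines that equals 1 on lines meeting $D$ and has compact support among lines at distance less than 2 from the origin. Let $l(Y,\omega)$ be the line through $Y$ with direction $\omega$. To a smooth function $\psi$ on lines we associate
$$\Psi_Y(\omega)=\beta(Y\cdot\omega)\,(\chi\psi)(l(Y,\omega)).$$
It vanishes unless $Y$ lies in $\Omega_0=\{4\le|Y|\le6\}$.

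PROPOSITION 3.2. *Suppose $1/S(m)$ grows at most polynomially. For every smooth $\psi$, there is a statistic of one outcome of the associated scan whose mean is $\int\psi\,Rf\,dl$ for every $f\in\mathcal P$, and whose second moment is at most*
$$C\int\sum_m\frac{\|\Pi_m\Psi_Y\|^2}{S(m)}\,dY.\tag{3.1}$$

*Proof.* Let $f_Y(\omega)=\int_0^\infty f(Y-t\omega)\,dt$. Integrating first along each line gives
$$\int\langle\Psi_Y,f_Y\rangle\,dY=\int\psi\,Rf\,dl.$$

An absorption at the point $y$ of the head occurs at $Y=b+gy$. Given the head, the triple $(Y,g,y)$ has density $c_*\,a(y)\langle g\tau_y,f_Y\rangle$ on $\Omega_0\times SO(3)\times E$. Here $c_*$ is the reciprocal of the volume of the shell of translations.

Let $\Psi^\sharp_Y=\sum_m\Pi_m\Psi_Y/S(m)$, which is smooth. The statistic is
$$\frac{\langle g\tau_y,\Psi^\sharp_Y\rangle}{c_*\int\tau_y\,d\omega}$$
when a count occurs with $Y\in\Omega_0$, and 0 otherwise. Schur orthogonality states that
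$$\int\langle g\tau,F\rangle\langle g\tau,F'\rangle\,dg=\sum_m\frac{\|\Pi_m\tau\|^2}{2m+1}\langle\Pi_mF,\Pi_mF'\rangle .$$
Taking $F=\Psi_Y^\sharp$ and $F'=f_Y$ gives the mean. For the second moment, use $\langle g\tau_y,f_Y\rangle\le2\|f\|_\infty\int\tau_y\,d\omega$ and take $F=F'=\Psi^\sharp_Y$. □

COROLLARY 3.3. *If $1/S(m)\le B(1+\sigma m)^8$ for all $m$, then $V(\mathcal S,f,\phi_{x_0,\sigma})\le CB\sigma^{-4}$ for all $x_0\in D$.*

*Proof.* Let $F\phi(\omega,p)=\int_{\omega^\perp}2|\xi|\hat\phi(\xi)e^{2\pi i\xi\cdot p}\,d\xi$. The filtered backprojection formula is $R^*F\phi=\phi$, so $\int F\phi\,Rf\,dl=\Phi(f)$.

For $\phi=\phi_{x_0,\sigma}$, we have $F\phi(l)=\sigma^{-3}G(\operatorname{dist}(x_0,l)/\sigma)$. Here $G$ is a fixed radial function on $\mathbb R^2$, all of whose derivatives are square integrable. The derivatives of order $j$ in $Y$ of $F\phi(l(Y,\omega))$ therefore have squared $L^2(\Omega_0)$ norm at most $C_j\sigma^{-4-2j}$.

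This function is invariant under simultaneous rotation of $\omega$ and $Y-x_0$, so derivatives in $\omega$ obey the same bound. Taking $\psi=F\phi$, we obtain
$$\int\sum_m(1+\sigma m)^8\|\Pi_m\Psi_Y\|^2\,dY\le C\sigma^{-4}.$$
Now apply Proposition 3.2. □

We shall bound $S$ from below by opening and closing parts of a mask. Suppose that some region of a random head is empty or filled, with probability $1/2$ each, independently of the rest. Let $\Delta_y\ge0$ be the difference of the two resulting views. The parallelogram law gives
$$\mathbb E\|\Pi_m\tau_y\|^2\ge\tfrac14\,\mathbb E\|\Pi_m\Delta_y\|^2.\tag{3.2}$$

From now on, points of a head are written $(z,x)=(z,x_1,x_2)$, and directions $(\omega_z,\omega_1,\omega_2)$.

## 4. Materials of Fixed Attenuation

PROPOSITION 4.1. *For $0<\sigma\le1$, there is a random head with $a\le1$ and $S(m)\ge c\,\sigma^3(1+\sigma m)^{-4}$ for all $m\ge0$.*

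*Proof.* Let $r\le1/100$. Put $a=1$ on the detector $E=[0,0.1]\times[-0.1,0.1]^2$. Cut the mask $[-0.7,-0.6]\times[-0.2,0.2]^2$ into slats of width $r$ perpendicular to the $x_1$ axis. Fill each slat with $a=1$, independently, with probability $1/2$.

For $y\in E$, apply (3.2) to the slat whose range of $x_1$ contains that of $y$. Then $\Delta_y$ is supported in $\{|\omega_1|\le2r,\ \omega_z\ge1/2\}$. It is at least $c$ on the directions that pass through the far face of this slat, and these have measure at least $cr$. By Lemma A.1(b),
$$S(m)\ge cr^2/(m+1)\quad\text{whenever }2r\le c_0/(m+1).$$

Now choose $r=2^{-j-1}c_0\sigma$ with probability $2^{-j-1}$, for $j\ge0$. Given $m$, use the least $j$ with $2^j\ge1+\sigma m$. Since $1+m\le(1+\sigma m)/\sigma$, this $j$ is admissible, and its contribution to $S(m)$ is at least $c\sigma^3(1+\sigma m)^{-4}$. □

*Proof of Theorem 1.4.* Combine Proposition 2.4 with Proposition 4.1 and Corollary 3.3. □

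## 5. A Detector That Hardly Shadows Itself

By Proposition 2.2, a gain of order $M$ requires the detector to fill a substantial part of the camera. Its points must nevertheless be exposed to the subject. This section shows that the two requirements are compatible.

### 5.1. A Configuration of Points and Lines

A triple $(z,x,v)\in\mathbb R^3$ represents a point $(z,x)$ of the plane and the line of slope $v$ through it.

PROPOSITION 5.1. *Let $\epsilon>0$. For all sufficiently small $\delta$, there are at least $\delta^{-3+\epsilon}$ triples in $[-1,1]^3$ such that any two distinct ones satisfy*
$$|x'-x-v(z'-z)|\ge10\,\delta\,\big(\delta+|z'-z|+|v'-v|\big).\tag{5.1}$$

REMARK 5.2. With $\delta^2$ alone on the right, this is the theorem of [10], and the exponent 3 is best possible by [4]. We need the other two terms, which may be as large as $\delta$.

*Proof.* Fix integers $k$ and $N$, and a totally real number field $K\subset\mathbb R$ of degree $q$. Such fields exist with arbitrarily large $q$. In this proof, constants may depend on these data.

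Put $\langle\alpha,\beta\rangle=q^{-1}\operatorname{Tr}(\alpha\beta)$. This is a positive definite form, and we write $\|\cdot\|$ for the associated length. Every conjugate of $\alpha$ has absolute value at most $\sqrt q\|\alpha\|$, so $\|\alpha\beta\|\le C\|\alpha\|\|\beta\|$. The field norm of a nonzero algebraic integer is at least 1 in absolute value. Such an integer therefore satisfies
$$\|\alpha\|\ge1,\qquad|\alpha|\ge c\|\alpha\|^{1-q}.\tag{5.2}$$
For $Y\ge1$, the integers of length at most $Y$ number at least $cY^q$. Those with trace zero number at least $cY^{q-1}$.

*The configuration.* Let $H$ be a large integer, and put
$$w=H^{-(k+2)(q+2)},\qquad B=10(Nk)^2.$$
We use indices $a=(s_a,i_a)\in\{1,\dots,N\}\times\{1,\dots,k\}$, and call $t_a=2s_a+i_a$ the *time* of $a$.

Consider the tuples $u=(u_a)$ of integers of $K$ with $\|u_a\|\le H/B$. Each $\operatorname{Tr}(u_au_b)$ is a rational integer of size $O(H^2)$. Hence there is a set $\mathcal U$ of at least $cH^{qNk-2(Nk)^2}$ tuples that share one Gram matrix $(\langle u_a,u_b\rangle)$.

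Let $\Xi$ be the set of tuples $\xi=(\xi_1,\dots,\xi_{2N})$ of trace-zero integers with $\|\xi_n\|\le H^{k+2}$. We set $\xi_n=0$ for $n>2N$. To $(u,\xi)\in\mathcal U\times\Xi$, associate
$$z_a=w^{s_a}H^{-i_a}u_a,\qquad v_a=w^{s_a+i_a}H^{i_a}u_a,$$
$$z=\sum_az_a,\qquad v=\sum_av_a,\qquad x=H^{-k}\sum_nw^n\xi_n+\sum_{t_a<t_b}v_az_b .$$
For large $H$, the triple $(z,x,v)$ lies in $[-1,1]^3$.

*Expansion in powers of $w$.* Take distinct pairs $(u,\xi)$ and $(u',\xi')$, and put $e_a=u'_a-u_a$. Then
$$x'-x-v(z'-z)=\sum_{n\ge1}w^nA_n,$$
a finite sum, where
$$A_n=H^{-k}(\xi'_n-\xi_n)+\sum_{s_a+i_a+s_b=n}H^{i_a-i_b}\pi_{ab},\qquad
\pi_{ab}=\begin{cases}e_au'_b,&t_a<t_b,\\-u_ae_b,&t_a\ge t_b.\end{cases}$$
In particular, $|A_n|\le CH^{k+2}$.

If $u\ne u'$, let $t$ be the least time of an index with $e_a\ne0$. If $u=u'$, let $t=2N+k$. Each $\pi_{ab}$ contains the factor $e$ belonging to an index of time $\min(t_a,t_b)$. So $\pi_{ab}=0$ unless $t_a,t_b\ge t$. Also, every pair $(a,b)$ occurring in $A_n$ satisfies
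$$i_b-i_a=t_a+t_b-2n.\tag{5.3}$$
For $n\le t$, the nonzero terms of $A_n$ therefore have $0\le i_b-i_a<k$. It follows that
$$H^kA_n\text{ is an algebraic integer of length at most }CH^{k+2}\qquad(n\le t).\tag{5.4}$$

*Some $A_n$ with $n\le t$ is nonzero.* This is clear if $u=u'$. Otherwise, we show that $A_t$ has positive trace.

Equality of the Gram matrices gives $\langle e_a,u'_b\rangle=-\langle u_a,e_b\rangle$, and this common value is $\langle\pi_{ab},1\rangle$. Consequently,
$$\langle\pi_{aa},1\rangle=\tfrac12\|e_a\|^2,\qquad|\langle\pi_{ab},1\rangle|\le\frac HB\min(\|e_a\|,\|e_b\|).$$
Let $\lambda=\max\{\|e_a\|:t_a=t\}$, so that $\lambda\ge1$. By (5.3), a nonzero term of the sum in $A_t$ has $i_b-i_a=(t_a-t)+(t_b-t)$. There are three cases.

- If $i_b-i_a=0$, then $t_a=t_b=t$, and so $a=b$. These terms contribute at least $\lambda^2/2$ in total to $\langle A_t,1\rangle$.
- If $i_b-i_a=1$, one of the two indices has time $t$. The term contributes at most $\lambda/B$ in absolute value.
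- If $i_b-i_a\ge2$, the term contributes at most $2/B^2$ in absolute value.

There are at most $(Nk)^2$ terms, and $\xi'_t-\xi_t$ has trace zero. Thus $\langle A_t,1\rangle\ge\lambda^2/2-\lambda/10>0$.

*Separation.* Let $n\le t$ be the first index with $A_n\ne0$. By (5.2) and (5.4), $|A_n|\ge cH^{2-(k+2)q}$. The later terms total at most $Cw^{n+1}H^{k+2}$, which is negligible in comparison with $w^n|A_n|$. For large $H$, we obtain
$$|x'-x-v(z'-z)|\ge w^{t+1}\ge w^{2N+k+1}.$$
In particular, distinct pairs give distinct triples.

Every index with $e_a\neq0$ has $s_a\ge(t-k)/2$, so $|z'-z|+|v'-v|\le w^{(t-k)/2-1}$. Since $t\le2N+k$, this yields
$$|x'-x-v(z'-z)|\ge w^{N+k+2}\big(|z'-z|+|v'-v|\big).$$
The last two displays give (5.1) whenever $\delta\le w^{N+k+3}$ and $H$ is large.

*Counting.* Given $\delta$, choose the largest $H$ with $\delta\le w^{N+k+3}$. The number of triples is at least $c\delta^{-\gamma}$, where
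$$\gamma=\frac{qNk-2(Nk)^2+2N(k+2)(q-1)}{(k+2)(q+2)(N+k+3)} .$$
As $q\to\infty$, and then $N\to\infty$, this tends to $(3k+4)/(k+2)$. That limit tends to 3 with $k$, so we can arrange $\gamma>3-\epsilon$. □

### 5.2. The Detector

The *slope* of a line in $\mathbb R^3$ is $dx/dz\in\mathbb R^2$. We compare slopes in the maximum norm.

PROPOSITION 5.3. *Let $\epsilon>0$. For all sufficiently small $\delta$, there are a measurable set $E^0\subset[-3,3]^3$ of volume at least $\delta^\epsilon$ and a measurable map $v:E^0\to[-1,1]^2$ with the following property. Any line through $y\in E^0$ with slope within $\delta$ of $v(y)$ lies in $E^0$ for a set of values of $z$ of measure at most $\delta^2$.*

*Proof.* Apply Proposition 5.1 with $\epsilon/3$ in place of $\epsilon$. Let $n$ be the number of triples $(z_j,x_j,v_j)$, and form the planar needles
$$N_j=\{(z,x):|z-z_j|\le\delta,\ |x-x_j-v_j(z-z_j)|\le\delta^2\}\subset[-2,2]\times[-3,3].$$

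Consider a line through a point of $N_j$ with slope within $\delta$ of $v_j$. If it also met $N_{j'}$, the triangle inequality would give
$$|x_{j'}-x_j-v_j(z_{j'}-z_j)|\le4\delta^2+\delta|z_{j'}-z_j|+\delta|v_{j'}-v_j| .$$
This contradicts (5.1) unless $j'=j$. So the line meets no other needle. In particular, the needles are disjoint.

We now nest this arrangement inside itself, using the second transverse coordinate. Let $E^0$ consist of the points $(z,x_1,x_2)$ such that, for some $j$, some $j'$, and some integer $|\nu|\le1/(20\delta)$,
$$(z,x_1)\in N_j,\qquad\Big(\frac{2(z-z_j)}\delta,\ \frac{2x_2}\delta-20\nu\Big)\in N_{j'}.$$
At such a point, put $v=(v_j,v_{j'})$. The change of coordinates in the second condition preserves slopes.

Take a line through this point with slope within $\delta$ of $v$. The first condition can hold along it only with the same $j$. While $|z-z_j|\le\delta$, the quantity $2x_2/\delta-20\nu$ stays in $[-11,11]$. So the second condition can hold only with the same $\nu$, and hence only with the same $j'$. This restricts $z$ to an interval of length $\delta^2$.

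For each $j$, the second condition defines a set in the $(z,x_2)$ plane of area at least $c\delta^{-1}\cdot\delta^2\cdot n\delta^3$. Over each of its points, the first condition allows an interval of $x_1$ of length $2\delta^2$. Summing over $j$, the volume of $E^0$ is at least $c(n\delta^3)^2\ge c\delta^{2\epsilon/3}$. □

## 6. Nearly Optimal Cameras

PROPOSITION 6.1. *Let $\epsilon>0$, let $M$ be sufficiently large, and let $e^{-M/12}\le r\le M^{-1/2}/100$. There is a random head with $a\le M$ such that*
$$S(m)\ge cM^{1-\epsilon}r^2\quad\text{whenever }m+1\le c/r.$$

*Proof.* Put $\delta=M^{-1/2}$ and $\theta=r/\delta\le1/100$. Take $E^0$ from Proposition 5.3.

*The head.* Fill the unit ball with material of attenuation $M$, except for the channels
$$\{z\le0.03,\ |x-x^*|_\infty\le3\theta\},\qquad x^*\in12\theta\,\mathbb Z^2,\quad|x^*|\le0.1 .$$
In each channel, place the image of $E^0$ under the map $(z,x)\mapsto(z/100,\ x^*+\theta x/100)$, filled with the same material. The union of these images is the detector $E$. There are at least $c\theta^{-2}$ channels, so $|E|\ge c\delta^\epsilon$. Also, $E\subset\{|y|\le1/5\}$.

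Finally, divide the layer $-1/2-1/M\le z\le-1/2$ into cells of size $M^{-1}\times r\times r$. Fill each cell that lies within a channel with probability $1/2$, independently. These cells form the mask.

*The signal.* Fix $y\in E$, and write $v(y)$ for the slope assigned to its preimage in $E^0$. Consider the half-lines from $y$ toward decreasing $z$ with slope within $r$ of $\theta v(y)$. They stay within $2.1\,\theta$ of the axis of their channel until they leave the ball. By Proposition 5.3, each has optical depth at most 1 in $E$, since $M\delta^2=1$.

These half-lines meet the plane $z=-1/2$ in a square of side at least $0.9r$. While crossing the mask, they move sideways by at most $2\theta/M=2\delta r$. Hence some cell is traversed from face to face by a set of them with measure at least $cr^2$.

Apply (3.2) to that cell. We have $\int\Delta_y\,d\omega\ge cr^2$, and $\Delta_y$ is supported in a cap of radius $Cr$. By Lemma A.1(a),
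$$\mathbb E\|\Pi_m\tau_y\|^2\ge c(2m+1)r^4\qquad(m+1\le c/r).\tag{6.1}$$

*The background.* Let $T(y)$ be the value of $\int\tau_y\,d\omega$ when the mask is empty. It bounds $\int\tau_y\,d\omega$ for every mask. A photon is absorbed at most once, so for each direction $\omega$,
$$\int_EM\tau_y(\omega)\,dy\le\pi.$$
The directions within angle $100\theta$ of the $z$ axis thus contribute at most $C\theta^2$ to $\int_EMT$.

For any other direction, a segment of length $1/2$ starting at $y$ stays in the ball and changes $x_1$ or $x_2$ by at least $24\theta$. At least a third of this segment lies in the material between the channels, so $\tau_y(\omega)\le e^{-M/6}\le r^2$. Since $\theta^2=Mr^2$, we conclude that
$$\int_EM\,T(y)\,dy\le CMr^2.\tag{6.2}$$

By (6.1), the Cauchy–Schwarz inequality, and (6.2),
$$S(m)\ge cr^4\int_E\frac M{T(y)}\,dy\ge cr^4\,\frac{(M|E|)^2}{\int_EMT}\ge cM^{1-\epsilon}r^2.\qquad\square$$

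*Proof of Theorem 1.3.* The lower bound was proved in §2. For the upper bound, we may assume $\epsilon<1$. We use material with attenuation $M_1=\min(M,\sigma^{-2})$.

For $j\ge0$ with $2^j<4/\sigma$, let $r_j=c_12^{-j}\sigma$, where $c_1$ is a small constant. When $\sigma$ is small, $M_1\ge25\log(1/\sigma)$, and therefore
$$e^{-M_1/12}\le\sigma^{25/12}\le r_j\le M_1^{-1/2}/100 .$$
Use the head of Proposition 6.1 for $r_j$ with probability $2^{-j-2}$. With the remaining probability, which is at least $1/2$, use the head of Proposition 4.1 with its parameter set to 1.

For $m\le\sigma^{-2}$, the least $j$ with $2^j\ge1+\sigma m$ gives
$$S(m)\ge cM_1^{1-\epsilon}\sigma^2(1+\sigma m)^{-3}.$$
For $m>\sigma^{-2}$, the last head gives $S(m)\ge cm^{-4}\ge c(\sigma m)^{-8}$.

Since $M_1^{1-\epsilon}\sigma^2\le1$, Corollary 3.3 applies with $B=CM_1^{\epsilon-1}\sigma^{-2}$. The variance is at most $CM_1^\epsilon\,\sigma^{-6}/M_1$, and $\sigma^{-6}/M_1\le\sigma^{-4}+\sigma^{-6}/M$. □

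## 7. The Limit of Dense Materials

We first show that a sufficiently dense camera can record nearly every line with nearly perfect accuracy. Fix a Riemannian metric on oriented lines. In the next proposition, a photon travels along a line $l$, chosen uniformly among those meeting $\{|y|\le3\}$, and starts at the point of $l$ nearest the origin.

PROPOSITION 7.1. *For every $\epsilon>0$, there are a bounded attenuation function supported in $\{3<|y|\le9\}$ and a measurable map $y\mapsto\hat l(y)$ with the following property. With probability at least $1-\epsilon$, the photon is absorbed at a point $y$ such that $\hat l(y)$ is within $\epsilon$ of $l$.*

*Proof.* Choose unit vectors $n_1,\dots,n_J$ such that the signs of the numbers $\omega\cdot n_i$ determine $\omega$ to within a small prescribed error.

We construct finite families of *plates*, by which we mean compact convex planar sets, lying in distinct planes. At step $j$, each plate carries a label of $j$ signs. Except with arbitrarily small probability, the photon will meet a plate, and the first one it meets will carry the signs of $\omega\cdot n_1,\dots,\omega\cdot n_j$. At step 0, take the faces of the cube $[-4,4]^3$.

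To pass to step $j+1$, replace each plate by the sections of its closed $\rho$-neighborhood by planes perpendicular to $n_{j+1}$, spaced $\rho^2$ apart. The sections inherit the label. We offset the planes so that different plates use different ones.

Almost every path has $\omega\cdot n_{j+1}\ne0$ and meets the old plates at distinct points. For such a path and small $\rho$, the first new plate met comes from the first old plate met. By dominated convergence, the added probability of error tends to 0 with $\rho$.

Next, replace each new plate by two copies, displaced by $\pm\rho'n_{j+1}$. For almost every path and small $\rho'$, the first copy met belongs to the first plate met, and it is the copy facing the photon. It therefore determines the sign of $\omega\cdot n_{j+1}$, which we append to its label.

After step $J$, put $a=\rho^{-2}$ on the $\rho$-neighborhood of the plates, for a new small $\rho$. As $\rho\to0$, almost every photon that meets a plate is absorbed next to the first one, with probability tending to 1. Let $\hat l(y)$ be the line through $y$ in a fixed direction having the signs of the nearest plate. If no direction has those signs, any direction will do. □

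*Proof of Theorem 1.5.* The first assertion is Proposition 2.1. For the second, let $\psi$ be smooth and compactly supported, with $R^*\psi=\phi$ on $D$. In this proof, constants may depend on $\psi$.

Take the camera of Proposition 7.1, with all of its material used as detector. Move it by a random rigid motion $g$ with a fixed smooth density $\varrho$, supported on motions whose translation part has length at most 1. Use the statistic $\psi(g\hat l)$, taken to be 0 if there is no count.

Let $\psi_\epsilon(l)$ be the mean of this statistic given the line $l$, for $l$ within distance 2 of the origin. Write $l=\gamma l_0$, where $l_0$ is fixed and $\gamma$ is a rigid motion. By invariance of Haar measure,
$$\psi_\epsilon(\gamma l_0)=\int\varrho(\gamma g)\,\mathbb E\big[\psi(\gamma g\,\hat l)\ \big|\ \text{line }g^{-1}l_0\big]\,dg,$$
where the conditional mean refers to the unmoved camera. Replacing $\hat l$ by $g^{-1}l_0$ in this formula gives $\psi(\gamma l_0)$.

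Derivatives in $\gamma$ fall only on $\varrho$ and $\psi$. Hence $\psi_\epsilon$ is smooth, and Proposition 7.1 gives
$$\|\chi(\psi-\psi_\epsilon)\|_{C^2}\le C\epsilon.$$
Similarly, the second moment of the statistic is $\int\psi^2Rf\,dl+O(\epsilon)$.

It remains to remove the bias. The head of Proposition 4.1 with parameter 1 has $S(m)\ge c(1+m)^{-4}$. By Proposition 3.2, its scan provides a statistic with mean $\int(\psi-\psi_\epsilon)Rf\,dl$ and second moment $O(\epsilon^2)$.

Use the first scan with probability $1-\epsilon$ and the second with probability $\epsilon$, dividing each statistic by the corresponding probability. The resulting estimator has mean $\int\psi\,Rf\,dl=\Phi(f)$ for every $f\in\mathcal P$. Its variance is
$$\int\psi^2Rf\,dl-\Phi(f)^2+O(\epsilon).$$

The combined scan has bounded attenuation and does not depend on $f$, $\phi$ or $\psi$. Define $\mathcal S_M$ by letting $\epsilon$ tend to 0 sufficiently slowly as $M\to\infty$. Taking the infimum over $\psi$ and applying Lemma A.2 completes the proof. □

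## 8. Discussion

For a fixed material, the best variance at high resolution has order $\sigma^{-7}$. When $M$ is a sufficiently large multiple of $\log(1/\sigma)$, septa become opaque. From there the optimal variance falls essentially in proportion to $1/M$, and it reaches the order for observed lines at about $M=\sigma^{-2}$. In this intermediate range, a nearly optimal camera profits from the volume of its detector, whereas a conventional camera profits only from the area. This gives a theoretical basis for self-collimating designs such as [9], and a limit on what they can achieve.

The lower bounds are benchmarks for any design within the model. The upper bounds are asymptotic, and they are not practical designs. Their constants are very large, and the cameras have features much smaller than $\sigma$. We have also neglected scatter, attenuation in the subject, and error in locating absorptions. We do not know whether the factor $\min(M,\sigma^{-2})^\epsilon$ in Theorem 1.3 can be replaced by a power of a logarithm.

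## Appendix. Supporting Mathematical Results

LEMMA A.1. *There is $c_0\in(0,1/50]$ such that the following holds for all $m\ge0$ and all bounded $\Delta\ge0$ on the sphere.*

*(a) If $\Delta$ is supported in a cap of angular radius $1/(m+1)$, then $\|\Pi_m\Delta\|\ge\frac12\sqrt{2m+1}\int\Delta\,d\omega$.*

*(b) If $\Delta$ is supported in $\{|\omega_1|\le c_0/(m+1),\ \omega_z\ge1/2\}$, then $\|\Pi_m\Delta\|\ge c\int\Delta\,d\omega$.*

*Proof.* Let $P_m$ be the Legendre polynomial. Bernstein's inequality gives $P_m(\cos\alpha)\ge1-m^2\alpha^2/2$. To prove (a), test $\Delta$ against the unit harmonic $\sqrt{2m+1}\,P_m(\omega\cdot e)$, where $e$ is the center of the cap.

For (b), use $\sqrt{2m+1}\,P_m(\omega_1)$ when $m$ is even, and $m^{-1/2}\omega_zP_m'(\omega_1)$ when $m$ is odd. Both are harmonics of degree $m$ with norm at most 1. We have $|P_m(0)|\ge c(m+1)^{-1/2}$ for even $m$, and $|P_m'(0)|=m|P_{m-1}(0)|$ for odd $m$.

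The even function $y=P_m$ or $y=P_m'$ satisfies
$$((1-x^2)^jy')'=-\mu(1-x^2)^{j-1}y,$$
with $j\in\{1,2\}$ and $0\le\mu\le m(m+1)$. Integrating twice shows that $|y(x)-y(0)|\le|y(0)|/2$ for $|x|\le c_0/(m+1)$, if $c_0$ is small. The chosen harmonic thus has constant sign, and absolute value at least $c$, on the support of $\Delta$. □

The next lemma is the projection theorem of [8], in three dimensions and with smooth generators.

LEMMA A.2. *$V_{\mathbb L}(f,\phi)$ is the infimum of $\int\psi^2Rf\,dl-\Phi(f)^2$ over smooth, compactly supported $\psi$ with $R^*\psi=\phi$ on $D$.*

*Proof.* Each such $\psi$ gives an unbiased estimator, so $V_{\mathbb L}$ is at most the infimum. We may assume that $\phi$ has compact support. Then $\psi_0=\chi F\phi$ is one admissible choice.

In $L^2(Rf\,dl)$, let $\psi_*$ be the projection of $\psi_0$ onto the closure of $\{Rh/Rf:h\text{ bounded on }D\}$. This subspace contains the constants, and $\langle\psi_0,Rh/Rf\rangle=\int\phi h$. Apply the Cramér–Rao inequality along $f+th$, and optimize over bounded $h$ with $\int h=0$. This gives
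$$V_{\mathbb L}\ge\|\psi_*\|^2-\Phi(f)^2 .$$

The difference $\nu=\psi_0-\psi_*$ satisfies $R^*\nu=0$ almost everywhere on $D$. It suffices to approximate $\nu$ in $L^2(Rf\,dl)$ by smooth functions with the same property. The weight $Rf$ is comparable to the length of the chord cut from $D$, which decreases with the distance of the line from the origin. Hence the dilates $\nu_t(l)=\nu(l/t)$ converge to $\nu$ as $t\downarrow1$.

For fixed $t>1$, we have $R^*\nu_t=0$ almost everywhere on $tD$. Also, $\nu_t$ is square integrable, without a weight, on a neighborhood of the lines meeting $D$. Averaging $\nu_t$ against a smooth density on small rigid motions, and multiplying by $\chi$, gives the required approximations. □
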